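# Closed-form stable alternatives to the market share exchange rule have exponential degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In the transport choice game of Schlicher and Lurkin, $n$ operators facing multinomial logit demand set prices jointly at a constant total market share. The market share exchange (MSE) rule, a formula of degree two, always produces a core allocation. We ask how simple a second stable rule can be when $n\ge3$. By a formula we mean a rational function of the model parameters, market shares, coalition values and the logarithms that occur in the model. We prove that every stable formula other than the MSE rule has degree $\Omega(2^n/n^{7/2})$, and we construct one of degree $2^{n-1}$. The lower bound extends to the total degree of a rule that switches between several formulas, none of which is the MSE rule. An analogous bound holds for the order to which an analytic stable rule agrees with the MSE rule at equal margins, even if stability is required only at Nash prices. Finally, for operators with positive margins, the known guarantee on the fraction of profit that can be paid back to society is almost never optimal. Yet any list of formulas that beats it almost everywhere has total degree $\Omega(2^n/n^{7/2})$.*

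**Keywords:** choice-based pricing, cooperative game, core, allocation rules, lower bounds

## 1. Introduction

Mobility operators that obtain an antitrust exemption to coordinate their prices must still agree on a division of the proceeds. Costs and demand change over time, so their contract should contain a formula rather than a list of amounts. That formula should be stable: whatever the data turn out to be, no group of operators should prefer to leave.

Schlicher and Lurkin (2021) model this problem by the transport choice (TC) game and examine four formulas. Two proportional rules and the Shapley value can fail to be stable. The fourth, the market share exchange (MSE) rule, lets operators buy and sell market share at one particular price, and it always lies in the core. It also yields a guarantee on the fraction of the joint profit that can be returned to society.

There are reasons to want another rule. The MSE rule may give an operator a very small part of the gain, and the operator with the smallest relative gain limits the payback. The core usually contains other allocations, so one might expect a more careful choice of formula to do better.

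We show that such a formula must be exponentially complicated. Among rational functions of the quantities in the model, every stable rule other than the MSE rule has degree $\Omega(2^n/n^{7/2})$. A rule of degree $2^{n-1}$ shows that this is tight up to a polynomial factor. If only the price of market share may be changed, the least degree of a second stable price is exactly $2^{n-1}-1$. We also treat case distinctions, analytic rules and payback schemes. The bounds are unconditional. They concern the form of a rule, and not the running time of algorithms.

Section 2 reviews related work and Section 3 recalls the TC game. Section 4 defines formulas, and Section 5 states the results on allocation rules. Section 6 turns to payback, and Section 7 concludes. The main text indicates the ideas of the proofs, and Appendix A gives them in full.

## 2. Related literature

### 2.1. Collaborative pricing

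The closest work is Schlicher and Lurkin (2021), whose results we cite by their arXiv numbering. They reject three rules by examples and simulation, and note in their Remark 7 that other benchmark margins for the exchange price need not give stability. The MSE allocation has the form of a competitive payoff in a market game (Shapley and Shubik, 1969). More recently, Du et al. (2026) characterized non-emptiness of the core for a class of nonlinear optimization games that includes a logit assortment game. We know of no earlier lower bound on the degree of a second core selection in TC games or in market games.

### 2.2. Cooperative game theory

Known obstacles to core selection are mostly axiomatic or computational. Young (1985) shows that core selection conflicts with coalitional monotonicity, and Greco et al. (2011) prove hardness results for compactly represented games.

Another line of work shows that the core of a large economy is close to its competitive allocations (Debreu and Scarf, 1963) and gives rates of convergence (Debreu, 1975; Cheng, 1981; Anderson, 1987). No such rate excludes a simple rule that stays very close to the competitive one. Our bounds do not depend on the size of the deviation. We do borrow the idea behind the equal treatment argument of Debreu and Scarf: a coalition that does not trade with its complement receives the same total in every core allocation.

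### 2.3. Subset sums

The hyperplanes on which a subset sum vanishes form the resonance arrangement (see Kühne, 2023; Zuev and Bludov, 2026). A stable polynomial rule gives a logarithmic vector field of this arrangement with multiplicity two, in the sense of Ziegler (1989). Our main technical step shows that no hypersurface of low degree contains all lines of the arrangement.

This step uses three known tools. These are the second moment method for number partitioning (Karmarkar et al., 1986), a sign identity from one-bit compressed sensing (Plan and Vershynin, 2013), and a volume estimate of Bürgisser et al. (2008).

## 3. Preliminaries on Transport Choice games

Fix $N=\{1,\dots,n\}$ with $n\ge3$ and a price sensitivity $\beta>0$. For $x\in\mathbb R^N$ and $M\subseteq N$, write $x(M)=\sum_{i\in M}x_i$. A *TC situation* is a triple $\theta=(p,c,\alpha)\in\Theta=\mathbb R_{>0}^{3n}$ of prices, costs and alternative-specific constants. "Almost every" refers to Lebesgue measure, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

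Let $D^M(x)=\sum_{i\in M}e^{\alpha_i-\beta x_i}$. Operator $i$ has initial market share $s_i=D^{\{i\}}(p)/(1+D^N(p))$. A coalition maximizes its profit while keeping its total share fixed, and outsiders keep their prices. By Theorems 1 and 2 of Schlicher and Lurkin (2021), the value of a non-empty coalition and the optimal prices of the grand coalition are
$$
v(M)=\frac{s(M)}{\beta}\ln\frac{D^M(c)}{D^M(p)},\qquad p_i^*=c_i+\frac L\beta,\qquad\text{where } L=\ln\frac{D^N(c)}{D^N(p)}.
$$
The core $\mathscr C(N,v)$ consists of all $x$ with $x(N)=v(N)$ and $x(M)\ge v(M)$ for all $M$, where $v(\emptyset)=0$.

The shares at $p^*$ are $s_i^*=s_ie^{\beta(p_i-c_i)-L}$. We call $z=s^*-s$ the *trade vector*. It lies in
$$Z=\{z\in\mathbb R^N: z(N)=0\}.$$
It is zero exactly when all margins $p_i-c_i$ coincide, in which case we speak of an *equal-margin situation*. With $\ell_M=\ln(1+z(M)/s(M))$, we have
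$$
\beta v(M)=s(M)(L+\ell_M). \tag{1}
$$

The *exchange allocation at price* $\psi$ gives operator $i$ the amount $(p_i^*-c_i)s_i^*-\psi z_i$. The MSE rule uses the price $\phi=(L-1)/\beta$, so that
$$
MSE_i=(Ls_i+z_i)/\beta. \tag{2}
$$
The exchange allocation at price $\psi$ therefore equals $MSE+(\phi-\psi)z$.

Theorem 3 of Schlicher and Lurkin (2021) states that $MSE\in\mathscr C(N,v)$. We need a quantitative version.

**Lemma 1.** *Let $y\in\mathbb R^N$ and $\underline s=\min_i\min\{s_i,s_i^*\}$.*

*(a) If $|y(M)|\le z(M)^2/(2\beta)$ for all $M\subseteq N$, then $MSE+y\in\mathscr C(N,v)$.*

*(b) If $MSE+y\in\mathscr C(N,v)$, then $|y(M)|\le z(M)^2/(2\beta\underline s)$ for all $M\subseteq N$.*

## 4. Formulas

**Definition 1.** The *basic quantities* of a TC situation are:

- $p_i$, $c_i$, $\alpha_i$ and $p_i^*$, for every operator $i$;
- $v(M)$, for every non-empty coalition $M$;
- $D^M(p)$, $D^M(c)$, $s(M)$, $s^*(M)$ and their logarithms, for every non-empty coalition $M$.

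A *formula* is an expression $F=(P_1,\dots,P_n)/Q$, where the $P_i$ and $Q$ are real polynomials in the basic quantities and $Q$ is not identically zero on $\Theta$. Its *degree* is the least $d\ge1$ that bounds the degrees of these polynomials. A *price formula* $P/Q$ is defined in the same way. A formula is *stable* if it lies in the core for almost every situation. It *differs from* $MSE$ if the two are not the same function on $\{Q\neq0\}$.

The coefficients may depend on $n$ and $\beta$. If the payoffs are written with $+,-,\times,\div$, constants and $k\ge 1$ occurrences of basic quantities in total, they form a formula of degree at most $k$. A lower bound on degree is thus also a lower bound on written length.

The Shapley value has degree one. Both proportional rules of Schlicher and Lurkin have degree two, and so does the MSE rule.

**Example 1.** With three operators there is a second simple stable formula. Put $v_i=v(\{i\})$ and $\bar v_i=v(N)-v(N\setminus\{i\})$. The core consists of the efficient allocations with $v_i\le x_i\le\bar v_i$. Since it is non-empty, it contains the point of Gately (1974),
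$$
x_i=v_i+(\bar v_i-v_i)\frac{v(N)-\sum_l v_l}{\sum_l(\bar v_l-v_l)},
$$
whenever that point is defined. Consider the running example of Schlicher and Lurkin, with $p=(6,8,15)$, $c=(8,4,1)$, $\alpha=(1,0.5,1.5)$ and $\beta=0.36$. This formula of degree two gives about $(0.47,0.29,1.04)$, whereas $MSE\approx(0.74,0.30,0.75)$. ⋄

## 5. Allocation rules

### General formulas

Example 1 has no analogue for many operators. We prove this for rules that may choose between several formulas in an arbitrary way.

**Theorem 1.** *Let $\mathcal O\subseteq\Theta$ be an open set containing an equal-margin situation. Let $F^1,\dots,F^r$ be formulas of degrees $d_1,\dots,d_r$, each of which differs from $MSE$. If, for almost every $\theta\in\mathcal O$, at least one of them lies in the core, then*
$$d_1+\dots+d_r=\Omega\big(2^n/n^{7/2}\big).$$
*In particular, every stable formula that differs from $MSE$ has degree $\Omega(2^n/n^{7/2})$.*

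The proof has three parts. First, on certain lines in $Z$, so many coalitions have zero net trade that a core allocation can deviate from $MSE$ only in the direction $z$. Second, we use this to turn the formulas into one non-zero polynomial in $z$ that vanishes on all these lines. Third, we show that a random direction is, with probability at least one half, exponentially close to such a line. The zero set of a polynomial of low degree cannot be that dense.

**Remark 1.** The assumption that every $F^j$ differs from $MSE$ is needed. A rule could use the Shapley value when it lies in the core, and $MSE$ otherwise. Theorem 1 says that this fallback is unavoidable. A stable rule of small total degree must equal $MSE$ on a set of positive measure in every neighborhood of every equal-margin situation.

**Remark 2.** The nucleolus lies in the core (Schmeidler, 1969) and is piecewise linear in $v$ (Kohlberg, 1971). No linear function of $v$ equals $MSE$, as we check in Appendix A. Hence the nucleolus uses $\Omega(2^n/n^{7/2})$ different linear pieces on TC games alone.

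### Exchange prices

The next result shows that Theorem 1 is nearly tight. Define
$$\Pi(z)=\prod_{\emptyset\ne M\subseteq N\setminus\{n\}}z(M).$$

**Theorem 2.** *(a) The exchange allocation at price $\phi-\Pi(z)/(2\beta)$ lies in the core for every $\theta\in\Theta$. It is a formula of degree $2^{n-1}$, and it is unequal to $MSE$ almost everywhere.*

*(b) Among price formulas that differ from $\phi$ and whose exchange allocation is stable, the least degree is exactly $2^{n-1}-1$.*

A change of price moves money between a coalition and its complement in proportion to their net trade, while their slack is quadratic in that trade. The change must therefore vanish whenever some proper coalition has zero net trade. The product $\Pi$ is the polynomial of least degree that does so.

**Example 2.** In the situation of Example 1, $z\approx(-0.207,-0.033,0.240)$ and $\Pi(z)\approx-0.0016$. Theorem 2 replaces the price $\phi\approx3.202$ by about $3.205$. ⋄

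### Analytic rules

One could try to escape Theorem 1 by allowing other functions, or by asking for stability only when the initial prices form a Nash equilibrium. Our next result addresses both possibilities, with order of vanishing in place of degree.

A *local family* is a real analytic map $z\mapsto\theta(z)\in\Theta$, defined on an open ball $U\subset Z$ centered at $0$, such that $\theta(z)$ has trade vector $z$. The *order* of a non-zero analytic map on $U$ is the least degree of a non-zero term in its Taylor series at $0$.

**Theorem 3.** *Consider a local family and analytic maps $x^1,\dots,x^r:U\to\mathbb R^N$ such that each $x^j-MSE$ is non-zero, of order $k_j$. If, for almost every $z\in U$, some $x^j(z)$ lies in the core, then*
$$\sum_{j=1}^r(k_j+1)=\Omega\big(2^n/n^{7/2}\big).$$
*Moreover, every equal-margin situation with Nash prices is the center of a local family in which all situations have Nash prices.*

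The proof applies the argument for Theorem 1 to the leading Taylor terms.

**Remark 3.** The gain from collaboration, $v(N)-\sum_i v(\{i\})$, has order two. A stable rule whose analytic pieces all deviate from $MSE$ at order at most two thus needs exponentially many pieces. A single analytic stable rule must agree with $MSE$ to exponential order. The deviation in Theorem 2 has order $2^{n-1}$, so this bound is also tight up to a polynomial factor.

## 6. An extension to paying back profit

In the TC-$\delta$ game of Schlicher and Lurkin (2021), every coalition of at least two operators returns a fraction $\delta$ of its profit to society. Thus $v^\delta(M)=(1-\delta)v(M)$ if $|M|\ge2$, and $v^\delta(M)=v(M)$ otherwise.

Let $\Theta_+$ be the set of situations with $p_i>c_i$ for all $i$. On this set $v(\{i\})>0$. Their Theorem 4 shows that $(1-\delta)MSE\in\mathscr C(N,v^\delta)$ as long as
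$$\delta\le\underline\delta:=1-\max_{i\in N}\frac{v(\{i\})}{MSE_i}.$$
We say that an allocation *improves the payback* if it belongs to $\mathscr C(N,v^\delta)$ for some $\delta\in(\underline\delta,1)$.

**Theorem 4.** *(a) There is a list of $2n$ formulas, of total degree $O(n2^n)$, such that for almost every $\theta\in\Theta_+$ one of them improves the payback.*

*(b) Every finite list of formulas with this property has total degree $\Omega(2^n/n^{7/2})$.*

For (a), we move the exchange price slightly in favor of the operator that limits the payback. For (b), we rescale an improving allocation to a core allocation of the original game and apply Theorem 1.

## 7. Conclusions

For many operators, the MSE rule is the only stable formula of low degree. The next stable formula has degree between $\Omega(2^n/n^{7/2})$ and $2^{n-1}$. The failure of the other rules tested by Schlicher and Lurkin is therefore shared by every competing formula of moderate degree. With positive margins, their payback guarantee can be beaten almost everywhere, but formulas that do so have exponential total degree.

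Apart from Theorem 2(b), our lower bounds are informative only for large $n$. It remains open how many operators it takes before all other rules of degree two fail, and whether the factor $n^{7/2}$ can be removed.

## References

Anderson, R.M., 1987. Gap-minimizing prices and quadratic core convergence. *Journal of Mathematical Economics* 16, 1–15.

Bürgisser, P., Cucker, F., Lotz, M., 2008. The probability that a slightly perturbed numerical analysis problem is difficult. *Mathematics of Computation* 77, 1559–1583.

Cheng, H.-C., 1981. What is the normal rate of convergence of the core? (Part I). *Econometrica* 49, 73–83.

Debreu, G., 1975. The rate of convergence of the core of an economy. *Journal of Mathematical Economics* 2, 1–7.

Debreu, G., Scarf, H., 1963. A limit theorem on the core of an economy. *International Economic Review* 4, 235–246.

Du, D., Fang, Q., Liu, B., Lu, T., Wu, C., 2026. Full characterization of core for nonlinear optimization games. arXiv:2601.13124.

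Gately, D., 1974. Sharing the gains from regional cooperation: a game theoretic application to planning investment in electric power. *International Economic Review* 15, 195–208.

Greco, G., Malizia, E., Palopoli, L., Scarcello, F., 2011. On the complexity of core, kernel, and bargaining set. *Artificial Intelligence* 175, 1877–1910.

Karmarkar, N., Karp, R.M., Lueker, G.S., Odlyzko, A.M., 1986. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability* 23, 626–645.

Kohlberg, E., 1971. On the nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics* 20, 62–66.

Kühne, L., 2023. The universality of the resonance arrangement and its Betti numbers. *Combinatorica* 43, 277–298.

Plan, Y., Vershynin, R., 2013. One-bit compressed sensing by linear programming. *Communications on Pure and Applied Mathematics* 66, 1275–1297.

Schlicher, L., Lurkin, V., 2021. Stable allocations for choice-based collaborative price setting. arXiv:2109.03647.

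Schmeidler, D., 1969. The nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics* 17, 1163–1170.

Shapley, L.S., Shubik, M., 1969. On market games. *Journal of Economic Theory* 1, 9–25.

Young, H.P., 1985. Monotonic solutions of cooperative games. *International Journal of Game Theory* 14, 65–72.

Ziegler, G.M., 1989. Multiarrangements of hyperplanes and their freeness. *Contemporary Mathematics* 90, 345–359.

Zuev, N.K., Bludov, M.V., 2026. Asymptotic of Betti numbers of the resonance arrangement. arXiv:2611.41486.

## Appendix A

### Proof of Lemma 1

By (1) and (2), for $M\ne\emptyset$,
$$
\beta\big(MSE(M)-v(M)\big)=z(M)-s(M)\ell_M=\int_0^{z(M)}\frac{x}{s(M)+x}\,dx.
$$
The denominator lies between $\underline s$ and $1$. Hence
$$
\frac{z(M)^2}{2\beta}\le MSE(M)-v(M)\le\frac{z(M)^2}{2\beta\underline s}.
$$
The left inequality gives (a), where $M=N$ yields efficiency. For (b), efficiency gives $y(N)=0$. Now apply the right inequality to both $M$ and $N\setminus M$, using $z(N\setminus M)=-z(M)$. □

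### Three auxiliary lemmas

For $\emptyset\ne M\subsetneq N$, let $H_M=\{z\in Z:z(M)=0\}$. Two of these hyperplanes coincide only for equal or complementary coalitions, so there are $2^{n-1}-1$ of them. A *rigid line* is a one-dimensional intersection of such hyperplanes. It is spanned by a rational vector. For each rigid line $\Lambda$, fix a coalition $M_\Lambda$ with $\Lambda\subseteq H_{M_\Lambda}$ and a vector $h_\Lambda\in Z$ with $h_\Lambda(M_\Lambda)=1$.

Let $U\subset Z$ be an open ball centered at $0$, and let $Y:U\to\mathbb R^N$ be analytic and not identically zero. Write $Y_M=\sum_{i\in M}Y_i$. We say that $Y$ *serves* $\Lambda$ if
$$
Y(z)\in\Lambda\quad\text{and}\quad\partial_{h_\Lambda}Y_{M_\Lambda}(z)=0\qquad\text{for all }z\in\Lambda\cap U. \tag{3}
$$
We also choose a *witness* of $Y$. If some minor $z_iY_l-z_lY_i$ is not identically zero on $U$, the witness is such a minor. Otherwise it is a coordinate $Y_i$ that is not identically zero.

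**Lemma 2.** *(a) Let $Y^1,\dots,Y^r$ be maps as above and let $K>0$. Suppose that for almost every $z\in U$ there is a $j$ with*
$$|Y^j_M(z)|\le Kz(M)^2\quad\text{for all }M\subseteq N. \tag{4}$$
*Then every rigid line is served by some $Y^j$.*

*(b) If $Y$ serves $\Lambda$, then its witness vanishes on $\Lambda\cap U$.*

**Proof.** (a) For each $j$, the set where (4) holds is closed in $U$. The union of these finitely many sets is dense, so it is all of $U$.

Fix $\bar z\in\Lambda\cap U$. Some $j$ satisfies (4) at $\bar z+\epsilon h_\Lambda$ along a sequence $\epsilon\downarrow0$. In the limit, $Y^j_M(\bar z)=0$ for $M=N$ and for every $M$ with $\Lambda\subseteq H_M$. These equations define $\Lambda$, so $Y^j(\bar z)\in\Lambda$. Moreover,
$$|Y^j_{M_\Lambda}(\bar z+\epsilon h_\Lambda)|\le K\epsilon^2$$
along the sequence, so the derivative in (3) vanishes at $\bar z$.

One index $j$ occurs for uncountably many $\bar z$. By analyticity, it satisfies (3) on the whole interval $\Lambda\cap U$.

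(b) On $\Lambda$ the vectors $z$ and $Y(z)$ are parallel, so all minors vanish there. This settles the case in which the witness is a minor. Otherwise all minors vanish on $U$, so $Y(z)=\tau(z)z$ with $\tau$ analytic on $U\setminus\{0\}$. At a non-zero point of $\Lambda\cap U$ we have $z(M_\Lambda)=0$, and so
$$0=\partial_{h_\Lambda}\big(\tau(z)\,z(M_\Lambda)\big)=\tau(z).$$
Thus $Y$ itself vanishes on $\Lambda\cap U$. □

The next lemma removes the logarithms.

**Lemma 3.** *Fix $s_1,\dots,s_n>0$ that are linearly independent over $\mathbb Q$. Let $f$ be a non-zero polynomial of degree at most $d$ in $z\in Z$ and in variables $\ell_M$, $\emptyset\ne M\subsetneq N$. Then there is a non-zero polynomial $\tilde f$ on $Z$, of degree at most $d$, with the following property. If $f$, evaluated at $\ell_M=\ln(1+z(M)/s(M))$, vanishes near $0$ on a line spanned by a rational vector, then $\tilde f$ vanishes on that line.*

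**Proof.** Write $f=\sum_\mu f_\mu(z)\prod_M\ell_M^{\mu_M}$. Choose $\nu$ such that $f_\nu$ is non-zero on $Z$, and put
$$\tilde f(z)=f_\nu(z)\prod_M z(M)^{\nu_M}.$$

Let $z^0\in Z$ be rational and non-zero. On the line $z=\tau z^0$ we have $\ell_M=\ln(1+\gamma_M\tau)$, where $\gamma_M=z^0(M)/s(M)$. The non-zero numbers $\gamma_M$ are pairwise distinct. Indeed, $\gamma_M=\gamma_{M'}\neq0$ makes $s(M)/s(M')$ rational, which forces $M=M'$.

For distinct non-zero $\gamma_1,\dots,\gamma_k$, the functions $\ln(1+\gamma_i\tau)$ are algebraically independent over $\mathbb R(\tau)$. To see this, continue a polynomial relation analytically along loops around the points $-1/\gamma_i$. This adds an arbitrary element of $(2\pi\mathrm i\mathbb Z)^k$ to the vector of logarithms. A polynomial that vanishes on a translate of this lattice is zero.

Suppose now that $\tilde f$ does not vanish on the line. Then $f_\nu(\tau z^0)\not\equiv0$, and $\nu$ involves only coalitions with $\gamma_M\ne0$. Terms of $f$ that involve a coalition with $\gamma_M=0$ vanish on the line. The remaining terms include the one indexed by $\nu$, so they form a non-zero polynomial in algebraically independent logarithms. Hence $f$ does not vanish identically near $0$ on the line. □

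For the main estimate we use the following consequence of Theorem 1.1 of Bürgisser et al. (2008).

> There is an absolute constant $C$ such that, for every non-zero homogeneous polynomial of degree $d\ge1$ on $\mathbb R^k$ and every $\eta>0$, a uniformly random unit vector lies within distance $\eta$ of its real zero set with probability at most $Cdk\eta$.

**Lemma 4.** *A non-zero polynomial on $Z$ that vanishes on all rigid lines has degree $\Omega(2^n/n^{7/2})$.*

**Proof.** Every homogeneous component also vanishes on these lines. We may thus assume that the polynomial is homogeneous, of degree $d\ge1$, and that $n$ is large.

**Step 1. Angles between the hyperplanes.** Let $\mathcal U\subset Z$ contain one unit normal for each of the $m=2^{n-1}-1$ hyperplanes. Draw $u,u'$ independently and uniformly from $\mathcal U$, and let $q=u\cdot u'$.

The matrix $\mathbb E[uu^\top]$ commutes with all coordinate permutations, has range in $Z$ and has trace one. It is therefore $1/(n-1)$ times the projection onto $Z$, and
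$$\mathbb Eq^2=\frac1{n-1}.$$

Up to sign, $q$ is distributed as
$$
\frac{\overline{\sigma\sigma'}-\bar\sigma\,\bar\sigma'}{\sqrt{(1-\bar\sigma^2)(1-\bar\sigma'^2)}}.
$$
Here $\sigma,\sigma'$ are independent uniform non-constant vectors in $\{\pm1\}^n$, and bars denote averages over coordinates. If all three averages are at most $x/4$ in absolute value, where $0<x\le1$, then $|q|<x$. Hoeffding's inequality gives $\mathbb P(|q|\ge x)=O(e^{-nx^2/32})$. By the central limit theorem, $nq^2$ converges in distribution to the square of a standard normal variable. Together these facts yield
$$\mathbb Eq^4=(3+o(1))n^{-2},\qquad\mathbb Eq^6=O(n^{-3}).$$
If $u\ne u'$, then $q^2$ is a rational number below one with denominator at most $n^4$. Hence $1-q^2\ge n^{-4}$.

Put $\omega=(1-q^2)^{-1/2}$ if $u\ne u'$, and $\omega=0$ otherwise. For $|q|\le1/2$ we have $\omega=1+q^2/2+O(q^4)$. The event $|q|>1/2$ has exponentially small probability, and $\omega\le n^2$ on it. It follows that $\mathbb E\omega=1+o(1)$ and
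$$
\mathbb E\Big[\Big(q^2-\frac1{n-2}\Big)\omega\Big]=\frac12\mathbb Eq^4-\frac{3}{2(n-1)(n-2)}+O(n^{-3})=o(n^{-2}). \tag{5}
$$

**Step 2. The hyperplanes near a random point.** Let $g$ be a standard Gaussian vector in $Z$. Put $\lambda=(24n)^2$ and define $\epsilon$ by $2\epsilon m/\sqrt{2\pi}=\lambda$, so that $\epsilon=O(n^22^{-n})$. Let
$$
\mathcal N=\{u\in\mathcal U:|u\cdot g|\le\epsilon\},\qquad T=|\mathcal N|,
$$
$$
V=\sum_{u\in\mathcal N}\operatorname{sign}(u\cdot g)\,u,\qquad W=\sum_{u\in\mathcal N}uu^\top.
$$

Clearly $\mathbb ET=(1+o(1))\lambda$. For $u\ne u'$, the joint density of $(u\cdot g,u'\cdot g)$ on $[-\epsilon,\epsilon]^2$ is
$$\frac{\omega}{2\pi}\big(1+O(n^4\epsilon^2)\big).$$
Integrated over the square and summed over all pairs, the error term contributes $O(\lambda^2n^4\epsilon^2)=o(1)$. We draw three conclusions.

First, $\mathbb E[T(T-1)]=(1+o(1))\lambda^2$. Hence $T/\lambda\to1$ in probability.

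Second, the product of the two signs integrates to zero over the square. Hence
$$\mathbb E\|V\|^2=\mathbb ET+o(1)=(1+o(1))\lambda.$$

Third, let $J$ be the orthogonal projection onto $Z\cap g^\perp$, which has rank $n-2$. Expanding the Frobenius norm gives
$$
\Big\|W-\frac{T}{n-2}J\Big\|_F^2=\sum_{u,u'\in\mathcal N}\Big((u\cdot u')^2-\frac1{n-2}\Big)+\frac{2T}{n-2}\sum_{u\in\mathcal N}\frac{(u\cdot g)^2}{\|g\|^2}.
$$
In the first sum, the diagonal terms have total expectation at most $\mathbb ET$. By (5), the other terms contribute $o(\lambda^2/n^2)+o(1)=o(\lambda)$. The last term is at most $2T^2\epsilon^2$ when $\|g\|\ge1$. It is at most $2m^2$ when $\|g\|<1$, an event of probability $n^{-\Omega(n)}$. Its expectation is therefore $o(1)$, and the squared norm has expectation at most $(1+o(1))\lambda$.

By Markov's inequality and the law of large numbers, the following hold together with probability at least $7/9-o(1)\ge1/2$:
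$$
T\ge\frac\lambda2,\qquad\|g\|\ge\frac{\sqrt n}2,\qquad\|V\|\le3\sqrt\lambda,\qquad\Big\|W-\frac T{n-2}J\Big\|_F\le3\sqrt\lambda. \tag{6}
$$
On this event, $3\sqrt\lambda=72n\le T/(4n)$.

**Step 3. A rigid line passes close to $g$.** Suppose that (6) holds and that $g$ lies on no hyperplane, which is the case almost surely. For $w\in Z\cap g^\perp$,
$$
\|w\|\sum_{u\in\mathcal N}|u\cdot w|\ \ge\ w^\top Ww\ \ge\ \frac{3T}{4n}\|w\|^2. \tag{7}
$$

Consider the polyhedral cone
$$\{y\in Z:\operatorname{sign}(u\cdot g)\,(u\cdot y)\ge0\text{ for all }u\in\mathcal U\}.$$
It contains $g$, and it is pointed because $\mathcal U$ spans $Z$. Let $y\ne0$ lie on an extreme ray. Then $n-2$ linearly independent constraints are tight at $y$, so $y$ spans a rigid line.

Write $y=tg+w$ with $w\perp g$. Membership of the cone gives $\sum_{u\in\mathcal N}|u\cdot y|=V\cdot y$. Also $0\le V\cdot g\le T\epsilon$. Therefore
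$$
\sum_{u\in\mathcal N}|u\cdot w|\ \le\ V\cdot y+|t|T\epsilon\ \le\ \frac{T}{4n}\|w\|+2|t|T\epsilon.
$$
Comparing with (7) gives $\|w\|\le4n\epsilon|t|$. In particular $t\ne0$, and $y/t$ is within distance $4n\epsilon$ of $g$. So the unit vector $g/\|g\|$ is within distance
$$\eta=8\sqrt n\,\epsilon=O(n^{5/2}2^{-n})$$
of a rigid line.

**Step 4. The degree.** The vector $g/\|g\|$ is uniform on the unit sphere of $Z$. With probability at least $1/2$, it lies within distance $\eta$ of the zero set of our polynomial. The estimate of Bürgisser et al. gives $1/2\le Cdn\eta$, and hence $d=\Omega(2^n/n^{7/2})$. □

### Proof of Theorem 1

**Step 1. Varying only the trade vector.** The variables $(p,\alpha,L,z)$ are analytic coordinates on $\Theta$. Indeed, $s$ depends only on $(p,\alpha)$, and the costs are recovered from
$$c_i=p_i-(L+\ell_{\{i\}})/\beta.$$
Around the equal-margin situation, choose a product neighborhood with compact closure in $\mathcal O$. Let its last factor be a ball $U\subset Z$ centered at $0$.

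Write $F^j=P^j/Q^j$ and put $Y^j=P^j-Q^j\cdot MSE$. This map is analytic and not identically zero on the connected set $\Theta$, so it is non-zero almost everywhere. By Fubini's theorem, we can fix $(p,\alpha,L)$ such that:

- $s_1,\dots,s_n$ are linearly independent over $\mathbb Q$;
- no $Y^j$ is identically zero as a function of $z\in U$;
- for almost every $z\in U$, some $F^j$ lies in the core.

With these values fixed, every basic quantity is an affine function of $z$ and the $\ell_M$, where $\ell_N=0$. This follows from (1), from the expression for $c_i$, and from
$$
s^*(M)=s(M)+z(M)=s(M)e^{\ell_M},\qquad D^M(c)=e^L\big(1+D^N(p)\big)s^*(M).
$$
By (2), $MSE$ is affine in $z$. The coordinates of $Y^j$ are therefore polynomials of degree at most $d_j+1$ in $(z,\ell)$. Its witness $f^j$ is a non-zero polynomial in $(z,\ell)$ of degree at most $d_j+2$.

**Step 2. A polynomial that vanishes on all rigid lines.** The functions $|Q^j|$ and $1/\underline s$ are bounded on $U$. Lemma 1(b) thus gives (4), for some constant $K$, wherever $F^j$ lies in the core. By Lemma 2, on each rigid line some $f^j$ vanishes near $0$. By Lemma 3, the non-zero polynomial $\prod_j\tilde f^j$ vanishes on all rigid lines. Its degree is at most
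$$\sum_j(d_j+2)\le3\sum_jd_j.$$
Lemma 4 completes the proof. □

### Proof of the claim in Remark 2

Fix $(p,\alpha,L)$ with rationally independent shares, as above. For constants $w_M$, the difference $MSE_i-\sum_Mw_Mv(M)$ is a polynomial in $(z,\ell)$. It is non-zero, because its part without logarithms is $z_i/\beta$ plus a constant. If it vanished as a function, Lemma 3 would give a non-zero polynomial vanishing on all rational lines in $Z$. This is impossible, since their union is dense. □

### Proof of Theorem 2

(a) The allocation is $MSE+y$ with $y=\Pi(z)z/(2\beta)$. For every $\emptyset\ne M\subsetneq N$, one factor of $\Pi$ equals $\pm z(M)$, and all other factors have absolute value at most one. Hence $|y(M)|\le z(M)^2/(2\beta)$. Since also $y(N)=0$, Lemma 1(a) applies. The product $\Pi$ has $2^{n-1}-1$ linear factors, each non-zero almost everywhere. This gives the remaining claims.

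(b) The price in (a) has degree $2^{n-1}-1$. Conversely, let $P/Q$ be a price formula of degree $d$ that differs from $\phi$ and whose exchange allocation is stable. Fix $(p,\alpha,L)$ and $U$ as in the proof of Theorem 1, so that $f=P-\phi Q$ is not identically zero on $U$. Since $\phi$ is now constant, $f$ has degree at most $d$ in $(z,\ell)$.

For every $\emptyset\ne M\subsetneq N$, Lemma 1(b) gives $|f|\,|z(M)|\le Kz(M)^2$ almost everywhere. By continuity, $|f|\le K|z(M)|$ on $U$, so $f$ vanishes on $H_M\cap U$. By Lemma 3, $\tilde f$ vanishes on all rational lines in $H_M$, and hence on $H_M$. It therefore has $2^{n-1}-1$ pairwise non-proportional linear factors, and $d\ge2^{n-1}-1$. □

### Proof of Theorem 3

**Step 1. The lower bound.** Put $Y^j=x^j-MSE$, and shrink $U$ so that $1/\underline s$ is bounded. By Lemmas 1(b) and 2(a), every rigid line is served by some $Y^j$.

Let $\Phi^j$ be the homogeneous Taylor term of $Y^j$ of degree $k_j$. Substitute $z=\tau z^0$ in (3), with $z^0\in\Lambda$, and compare powers of $\tau$. This shows that $\Phi^j$ serves every line that $Y^j$ serves. The witness of $\Phi^j$ is a non-zero polynomial on $Z$ of degree at most $k_j+1$. By Lemma 2(b), the product of these witnesses vanishes on all rigid lines. Now apply Lemma 4.

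**Step 2. A family with Nash prices.** The derivative of the profit of operator $i$ with respect to $p_i$ is
$$s_i\big(1-\beta(p_i-c_i)(1-s_i)\big).$$
It changes sign once, from positive to negative. Prices thus form a Nash equilibrium exactly when $\beta(p_i-c_i)=1/(1-s_i)$ for all $i$. In an equal-margin situation with Nash prices, all shares therefore have a common value $\bar s$.

Keep $c$ and $S=n\bar s$ fixed. For $s$ near $(\bar s,\dots,\bar s)$ with $s(N)=S$, put
$$p_i=c_i+\frac1{\beta(1-s_i)},\qquad\alpha_i=\beta p_i+\ln\frac{s_i}{1-S}.$$
This situation has Nash prices and shares $s$. Its trade vector is
$$z_i=S\,\frac{s_ie^{1/(1-s_i)}}{\sum_ls_le^{1/(1-s_l)}}-s_i.$$
At equal shares, the differential of $s\mapsto z$ is $\bar s/(1-\bar s)^2$ times the identity on $Z$. The analytic inverse function theorem gives the required local family. □

### Proof of Theorem 4

(a) On $\Theta_+$, let $\rho_i=v(\{i\})/MSE_i\in(0,1]$, and define
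$$
\Delta=\prod_{i<l}(\rho_i-\rho_l),\qquad t=\frac{\Pi(z)\,\Delta}{4\big(\beta+\sum_l1/v(\{l\})\big)},\qquad x^\pm=MSE\pm tz.
$$
Since $|t|\le|\Pi(z)|/(2\beta)$, the proof of Theorem 2(a) shows that both $x^+$ and $x^-$ lie in the core. Our list consists of the $2n$ formulas
$$F^{i,\pm}=\frac{v(\{i\})}{x_i^\pm}\,x^\pm,\qquad i\in N.$$
Each has degree at most $2^{n-1}+O(n^2)$.

If $z_i=0\ne z_l$, then $\rho_i=1>\rho_l$. Such situations exist in $\Theta_+$ because $n\ge3$. So no factor of $\Delta$ is identically zero, and by analyticity $t\ne0$ almost everywhere on the connected set $\Theta_+$.

Fix a situation with $t\ne0$. Then all $z_l$ are non-zero, and there is a unique $i$ that maximizes $\rho_i$. Choose $x\in\{x^+,x^-\}$ with $x_i>MSE_i$. For every $l$, both $x_l$ and $MSE_l$ are at least $v(\{l\})$, so
$$
\Big|\frac{v(\{l\})}{x_l}-\rho_l\Big|\le\frac{|t|}{v(\{l\})}\le\frac{|\Delta|}4.
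$$
Any two of the $\rho_l$ differ by at least $|\Delta|$. Hence $i$ also maximizes $v(\{l\})/x_l$.

Put $\delta=1-v(\{i\})/x_i$. Then $\underline\delta<\delta<1$, and $(1-\delta)x_l\ge v(\{l\})$ for all $l$. Since $x\in\mathscr C(N,v)$, it follows that $(1-\delta)x\in\mathscr C(N,v^\delta)$. This allocation is one of the $F^{i,\pm}$.

(b) Let $F^j=P^j/Q^j$, of degree $d_j$, be the formulas in the list. Discard those that never improve the payback. Suppose that $F^j$ improves it at $\theta$, with fraction $\delta$. Then $\sum_iF_i^j=(1-\delta)v(N)>0$ at $\theta$. Hence
$$G^j=\frac{v(N)\,P^j}{\sum_iP_i^j}$$
is a formula of degree at most $d_j+1$, and it equals $F^j/(1-\delta)$ at $\theta$.

Because $0<\delta<1$ and $v(\{i\})>0$ for all $i$, we have $G^j(\theta)\in\mathscr C(N,v)$. Moreover $G^j(\theta)\ne MSE$, since $(1-\delta)MSE_i\ge v(\{i\})$ for all $i$ would imply $\delta\le\underline\delta$.

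The formulas $G^j$ thus satisfy the hypotheses of Theorem 1 with $\mathcal O=\Theta_+$. Therefore
$$2\sum_jd_j\ge\sum_j(d_j+1)=\Omega\big(2^n/n^{7/2}\big).\qquad\square$$
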